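# Exact Threshold and Optimal Sample Complexity for Policy Recovery in Offline RL with Heavy-Tailed Rewards and Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an exactly optimal policy can be learned from offline data in which (i) rewards have only a bounded $(1+\gamma)$-th central moment, and (ii) an adversary who sees the whole dataset rewrites an $\epsilon$-fraction of the rewards and transitions. Chen et al. (2024) gave a sufficient condition on the action gap, and asked for a necessary and sufficient condition and for a better sample complexity. We find a closed-form threshold $\Delta^*$ such that recovery is possible if and only if the gap exceeds $\Delta^*$. We then show that, after a polynomial burn-in, a margin of $\tilde O\big(H/\sqrt n+\sigma H^{\frac1{1+\gamma}}n^{-\frac{\gamma}{1+\gamma}}\big)$ above $\Delta^*$ suffices, where $H$ is the horizon and $n$ is the sample size per covered state-action pair. This saves factors $H^2$ and $H$ in the two terms of the earlier sample complexity. For small gaps of at least $2\Delta^*$, the new bound is minimax optimal up to logarithmic factors.

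## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from logged data. Logs may contain heavy-tailed rewards and deliberately falsified records, and then values cannot be estimated consistently. The optimal *policy* may nevertheless be identifiable, since it is enough to rank the actions correctly.

Chen et al. (2024, Theorem 4) proved this for tabular problems. With $N$ samples per step and coverage $P$, a robust form of pessimistic value iteration (PEVI) recovers an optimal policy when $\epsilon<1/32$ and the action gap exceeds

$$O\Big(H\sigma\epsilon^{\frac\gamma{1+\gamma}}+\epsilon H^2\Big)+\tilde O\Big(\frac{H^2}{\sqrt{NP}}+\frac{H\sigma}{(NP)^{\gamma/(1+\gamma)}}\Big).$$

The statistical term adds up $H$ confidence widths. Along a fixed policy the errors would partly cancel, but the learned policy depends on those errors. Sample splitting does not restore independence, because the corruptions in one part of the data may depend on the noise in another.

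We keep the data model and the coverage and gap assumptions of Chen et al. Our contributions are:

1. We find the exact recovery threshold $\Delta^*$ for every $\epsilon\in(0,1/2)$, and a polynomial-time algorithm that attains it (Theorems 1 and 2).
2. We give a second learner that attains the same threshold with the optimal statistical term (Theorems 3 and 4). This is our main result. It rests on a new uniform concentration inequality for policies that pairwise disagree only a few times. This learner is not computationally efficient.

## 2 Related Work

**Gap-dependent offline RL:** PEVI is due to Jin, Yang, and Wang (2021). For clean data, known rewards and a gap $\Delta$ at all states, Wang, Cui, and Du (2022) place the sample complexity of exact recovery between $\Omega(H/(P\Delta^2))$ and $\tilde O(H^3/(P\Delta^2))$. Like them, we use the total-variance argument (Azar, Munos, and Kappen 2013).

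**Corruption-robust RL:** Zhang et al. (2022) bound the suboptimality of offline RL under corruption. Maity and Mitra (2026) treat discounted Q-learning with finite-variance rewards and Huber contamination, and their bias is order-optimal when only rewards are corrupted. These works concern value error. For exact recovery, the result of Chen et al. (2024) is the best we know of.

**Robust statistics:** The trimmed mean is order-optimal under contamination (Lugosi and Mendelson 2021; Oliveira, Orenstein, and Rico 2025), and we use the order-statistic comparison of the latter paper. Our scalar Lemma 1 combines resilience (Steinhardt, Charikar, and Valiant 2018) with the variational formula of Rockafellar and Uryasev (2000). We claim no novelty for it, and for $\gamma=1$ its constant follows from Nishiyama (2022). Blanc and Valiant (2024) reduce adaptive to oblivious adversaries at a polynomial cost in samples, which would lose the rate sought here. The random hubs in our covering argument are borrowed from shortest-path algorithms (Ullman and Yannakakis 1991).

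## 3 Preliminary

**MDP formulation:** There are $S$ states, $A$ actions and $H$ steps. We call $z=(h,s)$ a *node* and $x=(z,a)$ a *row*. Row $x$ has a reward law with mean $r(x)\in[0,1]$ and a transition law $T(\cdot|x)$. The optimal value functions are $V^*$ and $Q^*$. Functions on nodes vanish at step $H+1$, and are evaluated at a row through its node.

**Action gap:** A node or row is *relevant* if some optimal policy visits it with positive probability. Every optimal action at a relevant node forms a relevant row, and the successors of a relevant row are relevant. So a policy that acts optimally at all relevant nodes has the optimal value. The action gap $\Delta^{\mathcal A}_{\min}$ is the least positive value of $V^*(z)-Q^*(z,a)$ over relevant nodes $z$. No gap is assumed elsewhere.

**Definition 1 (Corrupted dataset).** At each step $h$, $N$ rows are drawn from a distribution $\mu_h$, and each receives a reward and a next state. All draws are independent. Let $N(x)$ be the count of row $x$. Two datasets with the same sampled rows are *$q$-close* if in each row $x$ they differ in at most $qN(x)$ rewards and at most $qN(x)$ next states. The adversary sees the clean dataset and gives the learner any $\epsilon$-close one.

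**Assumption 1.** For known $\sigma>0$ and $\gamma\in(0,1]$, every reward $X$ satisfies $\mathbb E|X-\mathbb EX|^{1+\gamma}\le\sigma^{1+\gamma}$.

**Assumption 2.** Every relevant row at step $h$ has $\mu_h$-probability at least $P>0$.

The learner knows $\epsilon$, but neither $P$ nor the gap. It *recovers with probability $1-\delta$* if, on an event of the clean data of that probability, its output has the optimal value for every permitted corruption.

**Flows:** A *kernel* $\Gamma$ assigns to each row a measure of mass at most one on the next step's nodes. We write $\|\Gamma\|=\max_x\|\Gamma(\cdot|x)\|_1$. A root node $z_0$, a deterministic policy $\pi$ and a kernel $\Gamma$ define a *flow* $d$, where $d(x)$ and $d(z)$ are the probabilities of visiting $x$ and $z$. We regard the triple as part of the flow. Then $\|d\|_1\le H$, and for every function $F$ on nodes,

$$\langle d,F-\Gamma F\rangle=F(z_0).\tag{1}$$

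**Notation:** Let $p=1+\gamma$, $\rho=2\epsilon$ and $L=\log(4SAH/\delta)$. The symbols $c,c_0,c_1$ are sufficiently large absolute constants, and $\lesssim$ hides absolute constants.

## 4 Sufficient and Necessary Condition for Exact Policy Recovery

Let $\omega(0)=0$, and for $0<q<1$ let

$$\omega(q)=\frac{2\sigma}{1-q}\big(q^{-\gamma}+(1-q)^{-\gamma}\big)^{-1/p}.$$

Write $\omega=\omega(\rho)$ and define

$$\boxed{\;\Delta^*=H-(1-\omega)_+\sum_{i=0}^{H-1}(1-2\epsilon)^i.\;}$$

**Theorem 1 (Exact threshold).** *Let $0<\epsilon<1/2$ and $0<\Delta\le H$. Consider all instances satisfying Assumptions 1 and 2 with $\Delta^{\mathcal A}_{\min}\ge\Delta$. A learner whose failure probability tends to zero as $N\to\infty$, on every such instance and against every adversary, exists if and only if $\Delta>\Delta^*$.*

In one step, the adversary can conceal a difference $\omega$ in mean reward and can redirect mass $\rho$ from the best continuation to the worst. Accordingly, when $\omega\le1$ we have $\Delta^*=W_H$, where

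$$W_0=0,\qquad W_k=\omega+\rho(k-1)+(1-\rho)W_{k-1}=\sum_{i<k}(1-\rho)^i\big(\omega+\rho(k-1-i)\big).\tag{2}$$

This sequence is nondecreasing. Gaps never exceed $H$, so all our upper bounds may assume $\omega<1$. If also $H\ge2$ and $\rho\le1/H$, then $(1-\rho)^{H-1}\ge1/e$, and (2) gives

$$\Delta^*\le\omega H+\rho H^2\le11\Delta^*.\tag{3}$$

## 5 Finite-Sample Guarantees

Both learners use the following lemma. Let $[y]_\tau$ be the projection of $y$ onto $[-\tau,1+\tau]$.

**Lemma 1.** *Let $X$ satisfy Assumption 1 with mean $r\in[0,1]$, and let $\tau>0$. There are functions $f^+,f^-$, determined by the law of $X$, $\rho$ and $\tau$, with these properties.*

*(a) For all reals $y_1,\dots,y_k$ and all weights $u_i\in[0,1]$ with average $1-\rho$,*
$$\pm\Big(\frac{\sum_iu_i[y_i]_\tau}{\sum_iu_i}-r\Big)\le\frac1k\sum_if^\pm(y_i).$$

*(b) $\mathbb Ef^\pm(X)\le\omega/2+\sigma^p\tau^{-\gamma}/(1-\rho)$.*

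*(c) The variable $(1-\rho)f^\pm(X)$ lies in an interval of length $1+2\tau$ and has variance at most $2+2\sigma^p\tau^{1-\gamma}$.*

### 5.1 Warm-up: attaining the threshold in polynomial time

Let $b(n)=\frac{c}{1-\rho}\big(\sigma(L/n)^{\gamma/p}+H\sqrt{L/n}\big)$.

> **Algorithm 1 (Trimmed PEVI).** For $h=H,\dots,1$, process each row $x$ at step $h$. If $N(x)<L$, set $\underline Q(x)=0$. Otherwise:
>
> 1. Clip the rewards with $\tau=\sigma(N(x)/L)^{1/p}$. Remove mass $\epsilon$ from each end of their empirical distribution, and let $\hat r(x)$ be the mean of the rest.
> 2. From the empirical next-state distribution, remove the mass $\epsilon$ on which $\underline V$ is largest. Let $\hat v(x)$ be the integral of $\underline V$ over the rest, without renormalizing.
> 3. Set $\underline Q(x)=\max\{0,\ \hat r(x)-\omega/2+\hat v(x)-b(N(x))\}$.
>
> At each step set $\underline V(z)=\max_a\underline Q(z,a)$. Return a greedy policy.

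**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\epsilon<1/2$ and $NP\ge8L$. If $\Delta^{\mathcal A}_{\min}>\Delta^*+2Hb(NP/2)$, then Algorithm 1 recovers with probability $1-\delta$.*

### 5.2 Main results: the optimal statistical term

Define

$$\eta(n)=\frac H{\sqrt n}+\frac{\sigma H^{1/(1+\gamma)}}{n^{\gamma/(1+\gamma)}}.$$

**Theorem 3 (Optimality condition).** *Suppose Assumptions 1 and 2 hold, $H\ge2$, $\epsilon\le\frac1{2H}$ and $NP\ge c\min\{S,H\}H^3L$. If*

$$\Delta^{\mathcal A}_{\min}\ge\Delta^*+cL^6\eta(NP),$$

*then Algorithm 2 below recovers with probability $1-\delta$.*

The condition of Chen et al. forces $2\epsilon H^2<H$, so it already implies our restriction on $\epsilon$.

**Theorem 4 (Lower bound).** *Let $H\ge2$, $P\le1/8$ and $NP\ge1$. There are two instances with $S=4$ and $A=2$, satisfying Assumptions 1 and 2 with $\Delta^{\mathcal A}_{\min}\ge\min\{H,\eta(NP)/32\}$, such that every learner fails on one of them with probability at least $1/4$. No corruption is needed.*

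**Corollary 1.** *Let $H\ge2$, $P\le1/8$, $\epsilon\le\frac1{2H}$, $\delta<1/4$ and $2\Delta^*\le\Delta\le1/H$. For fixed $\gamma$, the minimax sample size for recovery with gap at least $\Delta>0$ is*

$$N=\tilde\Theta\Big(\frac1P\Big[\frac{H^2}{\Delta^2}+H^{1/\gamma}\Big(\frac\sigma\Delta\Big)^{1+1/\gamma}\Big]\Big).$$

This follows by solving Theorems 3 and 4 for $N$, since the first term absorbs the burn-in.

**The concentration inequality.** For $K\ge1$, call a family of flows with a common root *$K$-coherent* if any two members $(d,\pi,\Gamma)$ and $(d',\pi',\Gamma')$ satisfy

$$\sum_{z:\,\pi(z)\ne\pi'(z)}\min\{d(z),d'(z)\}+H\|\Gamma-\Gamma'\|\le K.$$

**Lemma 2 (Uniform Bernstein inequality).** *Let $\mathcal F$ be $K$-coherent, on $m\le e^L$ rows. Let $\zeta_i$ be finitely many independent centered variables with $|\zeta_i|\le\alpha$, each attached to a row $x_i$. Suppose $\sum_id(x_i)\mathbb E\zeta_i^2\le v$ for all $d\in\mathcal F$. Then, with probability at least $1-e^{-10L}$,*

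$$\sup_{d\in\mathcal F}\Big|\sum_id(x_i)\zeta_i\Big|\lesssim L^4\big(\sqrt{Kv}+K\alpha\big).$$

**The learner.** Fix a node $z_0$ and an integer $n\ge n_0:=c_0\min\{S,H\}H^3L$. Set

$$J=\lceil\log_2\log_2H\rceil,\qquad\ell=2^J,\qquad k_j=H^{2^{-j}},\qquad\tau_j=\sigma(nH/k_j)^{1/p},$$
$$\kappa=H^{-3/2},\qquad\theta=\kappa+\rho,\qquad t=c_1L^6\eta(n),\qquad\Delta_n=\Delta^*+6t.$$

Note that $\ell\lesssim L$, $k_J\le2$, $k_j=\sqrt{k_{j-1}}$ and $H\theta\le2$.

Add an absorbing state $\dagger$ with zero reward. *Censor* the data as follows: in each row with fewer than $n$ samples, including the rows of $\dagger$, replace the samples by $n$ copies of reward $0$ and next state $\dagger$.

A *hypothesis* $M$ consists of:

- reward laws satisfying Assumption 1, with means $r_M\in[0,1]$;
- a function $Q_M$ with values in $[0,H-h+1]$ at step $h$;
- a kernel $T_M$.

No Bellman equation is imposed. Let $V_M=\max_aQ_M$ and $g_M=V_M-Q_M$, and let $\pi_M$ choose the first maximizing action in a fixed order. For a flow rooted at $z_0$, put

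$$\Phi_M(d)=V_M(z_0)-\langle d,g_M\rangle.$$

A flow $(z_0,\pi_M,\Gamma)$ is *sharp for $M$* if $\|\Gamma-T_M\|\le\theta$ and $g_M(z,a)\notin(0,\Delta_n)$ for all $a$ whenever $d(z)>0$.

We now define graphs $\mathcal G_j$ on the set of all hypotheses, and families $\mathcal F_j(M)$ of test flows. Neither depends on the observed rewards or transitions.

- $\mathcal G_0$ joins $M$ and $M'$ if $\|T_M-T_{M'}\|\le2\theta$. The family $\mathcal F_0(M)$ consists of all flows, with any root and policy, whose kernel is within $3\ell\theta$ of $T_M$.
- For $1\le j\le J$, the graph $\mathcal G_j$ keeps an edge $MM'$ of $\mathcal G_{j-1}$ if $|\Phi_M(d)-\Phi_{M'}(d)|\le60\ell k_j\Delta_n$ for all $d\in\mathcal F_{j-1}(M)\cap\mathcal F_{j-1}(M')$ rooted at $z_0$. The family $\mathcal F_j(M)$ consists of the sharp flows of all hypotheses within $\mathcal G_j$-distance $\ell/2^j$ of $M$.

A dataset with empirical kernel $\hat T$ is *typical for $M$* if $\|\hat T-T_M\|\le\kappa$ and, for all $0\le j\le J$ and $d\in\mathcal F_j(M)$,

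$$|\langle d,\ r_M+\hat TV_M-Q_M\rangle|\le t\sqrt{k_j},\qquad\langle d,\ \hat f_j^\pm-\omega/2\rangle\le t\sqrt{k_j}.\tag{4}$$

Here $\hat f_j^\pm(x)$ averages, over the rewards in row $x$, the functions of Lemma 1 for $M$'s law at $x$ and $\tau=\tau_j$.

> **Algorithm 2.** For each node $z_0$ and each $n\ge n_0$ that occurs as a count $N(x)$, call $M$ *plausible* if some dataset $\epsilon$-close to the censored observations is typical for $M$. Set
> $$\underline Q(z_0,a)=\max_n\ \inf_{M\text{ plausible}}Q_M(z_0,a),$$
> with empty maxima and infima equal to zero. Return a greedy policy.

**Outline of the proof.** Suppose two hypotheses nearly agree on the values of each other's policies. Every disagreement between their sharp flows costs a full gap, so there are few disagreements. By Lemma 2, such flows can be evaluated more accurately, which forces closer agreement. Up to logarithms, each round replaces the coherence parameter by its square root, taking it from $H$ to a constant in $J$ rounds. The adversary appears only in a deterministic comparison of two typical datasets. Appendix C gives the full proof.

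## 6 Comparison between Different Optimality Conditions

The table lists sufficient values of $NP$, up to logarithms, when the gap $\Delta$ is at least twice the respective corruption term.

| Result | Corruption term | Sufficient $NP$ |
|---|---|---|
| Wang, Cui, and Du (2022) | clean data, known rewards | $H^3/\Delta^2$ |
| Chen et al. (2024) | $\ge256H\sigma\epsilon^{\gamma/p}+2\epsilon H^2$ | $H^4/\Delta^2+H^{1+1/\gamma}(\sigma/\Delta)^{1+1/\gamma}$ |
| Theorem 3 | $\Delta^*$ (exact) | $H^2/\Delta^2+H^{1/\gamma}(\sigma/\Delta)^{1+1/\gamma}+\min\{S,H\}H^3$ |

For $\epsilon<1/32$, equation (2) gives $\Delta^*\le4H\sigma\epsilon^{\gamma/p}+\epsilon H(H-1)$. For $\Delta=O(1)$, the bound of Chen et al. already requires as many samples as our burn-in. Below the burn-in, Theorem 2 keeps their statistical rate and attains the exact threshold. For bounded rewards and $\Delta\ll\min\{S,H\}^{-1/2}$, Theorem 3 also improves on the clean-data bound in the first line.

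## 7 Conclusion

The threshold $\Delta^*$ characterizes the action gaps that permit exact recovery. For small gaps of at least $2\Delta^*$, an adaptive adversary raises the minimax sample complexity by at most logarithmic factors. It remains open to attain this rate in polynomial time, to remove the burn-in, and to find the optimal rate as the gap decreases to $\Delta^*$.

## Appendix A: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We construct $f^+$; the construction of $f^-$ is symmetric. Put $Z=X-r$. For $\rho>0$, let $y_0$ be the lower $\rho$-quantile of $Z$ and set

$$f^+(y)=y_0+\frac{([y]_\tau-r-y_0)_+}{1-\rho}.$$

For $\rho=0$, set $f^+(y)=[y]_\tau-r$. Part (a) follows from $uy\le uy_0+(y-y_0)_+$ for $u\in[0,1]$.

For (b) with $\rho>0$, choose $u(Z)\in[0,1]$ with mean $1-\rho$, equal to $1$ above $y_0$ and $0$ below it. Let $\lambda=\mathbb E[uZ]=-\mathbb E[(1-u)Z]$. Jensen's inequality, applied with the weights $u$ and $1-u$, gives

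$$\sigma^p\ge|\lambda|^p\big((1-\rho)^{-\gamma}+\rho^{-\gamma}\big).$$

Hence $y_0+\mathbb E(Z-y_0)_+/(1-\rho)=\lambda/(1-\rho)\le\omega/2$. Since $\mathbb E|X-[X]_\tau|\le\sigma^p\tau^{-\gamma}$, part (b) follows, including when $\rho=0$.

For (c), note that $(1-\rho)f^+(X)$ is a 1-Lipschitz function of $[X]_\tau$, and that $|[X]_\tau-r|\le1+\min\{|Z|,\tau\}$. ∎

When $NP\ge8L$, Chernoff's bound shows that with probability at least $1-\delta/2$,

$$N(x)\ge NP/2\quad\text{for all relevant rows }x.\tag{5}$$

Both upper bounds condition on the sampled rows, which the adversary cannot change.

**Proof of Theorem 2.** Let $\hat T$ and $\hat f^\pm$ be computed from the clean data, with $\tau$ as in Algorithm 1. Then

$$\sigma^p\tau^{-\gamma}=\sqrt{\sigma^p\tau^{1-\gamma}L/N(x)}=\tau L/N(x)=\sigma(L/N(x))^{\gamma/p}.$$

By Lemma 1 and the inequalities of Bernstein and Hoeffding, with probability at least $1-\delta/2$ every row with $N(x)\ge L$ satisfies

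$$\hat f^\pm(x)\le\omega/2+b(N(x))/2,\qquad|(\hat T-T)V^*(x)|\le b(N(x))/2.$$

Corruption shifts the level of each empirical quantile by at most $\epsilon$. So $\hat r(x)$ lies between the means of the lowest and highest $(1-\rho)$-fractions of the clean clipped rewards. Lemma 1(a) gives $|\hat r(x)-r(x)|\le\omega/2+b(N(x))/2$.

The number $\hat v(x)$ is the minimum integral of $\underline V$ over measures of mass $1-\epsilon$ dominated by the observed next-state distribution. One such measure is dominated by $\hat T(\cdot|x)$. Backward induction therefore gives $0\le\underline Q\le Q^*$.

The minimizing measure dominates a measure $\Gamma\le\hat T(\cdot|x)$ of mass $1-\rho$. With $k$ steps remaining, it follows that

$$\hat v(x)\ge\hat TV^*(x)-\rho(k-1)-\Gamma(V^*-\underline V).$$

If $x$ is relevant, then $\Gamma$ is supported on relevant nodes. By (2), (5) and induction, $Q^*(x)-\underline Q(x)\le W_k+2kb(NP/2)<\Delta^{\mathcal A}_{\min}$. At every relevant node, an optimal action thus has larger $\underline Q$ than every suboptimal action. ∎

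## Appendix B: Proof of Lemma 2

Let $\varsigma_i$ be independent uniform signs. We use three standard results.

- *Symmetrization.* The expected supremum of $|\sum_i(\phi_i-\mathbb E\phi_i)|$, over a class of independent summands, is at most twice that of $|\sum_i\varsigma_i\phi_i|$.
- *Dudley's bound.* A finite set of vectors of Euclidean norm at most $R$, with covering numbers $\mathcal N(y)$, satisfies $\mathbb E\max_u|\langle\varsigma,u\rangle|\lesssim R+\int_0^R\sqrt{\log\mathcal N(y)}\,dy$.
- *Talagrand's inequality* (Klein and Rio 2005). Let $Z$ be the supremum, over a separable class, of absolute sums of independent centered terms bounded by $\alpha$, each sum having variance at most $v$. Then $Z\lesssim\mathbb EZ+\sqrt{vy}+\alpha y$ with probability at least $1-e^{-y}$.

Fix weights $w\ge0$ on rows. Let $\|d\|_w^2=\sum_xw(x)d(x)^2$ and $\Omega=\sup_{d\in\mathcal F}\langle d,w\rangle$. We first cover $\mathcal F$ in this seminorm, and may assume $\Omega>0$.

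**Step 1: hubs.** Fix $\lambda>0$ and a member $(d,\pi,\Gamma)$. Put $\varphi(z)=w(z,\pi(z))d(z)$. Make each node a *hub* independently with probability $1-e^{-\lambda\varphi(z)}$. The expected number of hubs is at most $\lambda\Omega$.

Write $\Gamma_\pi$ for the node-to-node kernel. Define $U=0$ at hubs and $U=\varphi+\Gamma_\pi U$ elsewhere. Thus $U(z)$ is the expected sum of $\varphi$ along the chain from $z$, strictly before its first hub.

Along any fixed path, this sum exceeds $y$ with probability at most $e^{-\lambda y}$ over the choice of hubs. Jensen's inequality gives $\mathbb Ee^{\lambda U(z)/2}\le2$. By Markov's inequality and a union bound, some hub set $\mathcal H$ has

$$|\mathcal H|\le2\lambda\Omega,\qquad\max_zU(z)\le2\log(8m)/\lambda.$$

Fix such a set for each member. The *signature* of $d$ lists its hub rows $x=(z,\pi(z))$, together with $\lfloor md(x)\rfloor$ and $\lfloor md(x)\sqrt{w(x)/\Omega}\rfloor$. These integers lie in $\{0,\dots,m\}$, so there are at most $(m+1)^{6\lambda\Omega}$ signatures.

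**Step 2: flows with equal signatures are close.** Let $d$ and $d'$ have the same signature, and set $\chi(z)=\big(d(z,\pi(z))-d'(z,\pi(z))\big)_+$. Away from the root,

$$d(z)-d'(z)=\sum_x(d-d')(x)\,\Gamma(z|x)+\sum_xd'(x)\,(\Gamma-\Gamma')(z|x).$$

If $\pi(z)=\pi'(z)$, then $\chi(z)=(d(z)-d'(z))_+$. Otherwise $\chi(z)$ exceeds this quantity by $\min\{d(z),d'(z)\}$. Hence

$$\chi(z)\le\sum_{z'}\chi(z')\Gamma_\pi(z|z')+\iota(z),$$

where

$$\iota(z)=\mathbf 1\{\pi(z)\ne\pi'(z)\}\min\{d(z),d'(z)\}+\sum_xd'(x)\,|\Gamma-\Gamma'|(z|x).$$

Coherence gives $\sum_z\iota(z)\le K$. Equality of signatures gives $\chi\le1/m$ on $\mathcal H$. Therefore

$$\sum_{z\notin\mathcal H}\chi\varphi=\sum_z\chi\,(U-\Gamma_\pi U)+\sum_{z\in\mathcal H}\chi\,\Gamma_\pi U\le\sum_z\iota U+\max U\le(K+1)\max U.$$

The left side bounds the contribution to $\|d-d'\|_w^2$ of the non-hub rows with $d>d'$. Those with $d'>d$ are symmetric. Each hub row contributes at most $\Omega/m^2$. Thus

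$$\|d-d'\|_w^2\le\Omega/m+4(K+1)\log(8m)/\lambda.$$

For $y\ge y_*:=2\sqrt{\Omega/m}$, take $\lambda=8(K+1)\log(8m)/y^2$. Each signature class then has diameter at most $y$, so

$$\log\mathcal N(y)\lesssim K\Omega L^2/y^2.$$

**Step 3: Rademacher sums.** Given reals $u_i$, take $w(x)=\sum_{i:x_i=x}u_i^2$. Every member has $\|d\|_w\le\sqrt\Omega$. Dudley's bound for a $y_*$-net gives $O(L^2\sqrt{K\Omega})$. By Cauchy–Schwarz over the $m$ rows, passing from the net to $\mathcal F$ adds at most $y_*\sqrt m=2\sqrt\Omega$ in expectation. Hence

$$\mathbb E\sup_d\Big|\sum_i\varsigma_iu_id(x_i)\Big|\lesssim L^2\Big(K\sup_d\sum_id(x_i)u_i^2\Big)^{1/2}.\tag{6}$$

**Step 4: concentration.** Let $Y=\sup_d\sum_id(x_i)\zeta_i^2$. Symmetrization and (6) with $u_i=\zeta_i^2$ give $\mathbb EY\le v+cL^2\alpha\sqrt{K\,\mathbb EY}$. So $\sqrt{\mathbb EY}\lesssim\sqrt v+L^2\alpha\sqrt K$.

Symmetrization and (6) with $u_i=\zeta_i$ now bound the expected supremum in the lemma by $O(L^2\sqrt{Kv}+L^4K\alpha)$. Since $d\le1$, each sum has variance at most $v$. Talagrand's inequality with $y=10L$ completes the proof. ∎

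## Appendix C: Proof of Theorem 3

Fix $n\ge n_0$ and $z_0$. Let $m=(S+1)AH\le\delta e^L/2$.

**Lemma 3.** *For all $M$ and $j$, we have $\mathcal F_j(M)\subseteq\mathcal F_0(M)$, and the flows in $\mathcal F_j(M)$ with a given root are $132\ell^2k_j$-coherent.*

*Proof.* A sharp flow of a hypothesis within $\mathcal G_0$-distance $\ell$ of $M$ has its kernel within $(2\ell+1)\theta$ of $T_M$. It therefore lies in $\mathcal F_0(M)$, which proves the inclusion. Any two kernels in $\mathcal F_0(M)$ satisfy $H\|\Gamma-\Gamma'\|\le12\ell$. This settles $j=0$, because the disagreement sum is at most $H=k_0$.

Let $j\ge1$, and let $d',d''\in\mathcal F_j(M)$ come from $M',M''$. These hypotheses are joined by a $\mathcal G_j$-path of length at most $\ell/2^{j-1}\le\ell$. Every vertex of the path is within $\mathcal G_{j-1}$-distance $\ell/2^{j-1}$ of both ends, so its family $\mathcal F_{j-1}$ contains both flows. We sum the edge conditions along the path and use $\langle d',g_{M'}\rangle=\langle d'',g_{M''}\rangle=0$:

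$$\langle d',g_{M''}\rangle+\langle d'',g_{M'}\rangle=(\Phi_{M'}-\Phi_{M''})(d')+(\Phi_{M''}-\Phi_{M'})(d'')\le120\ell^2k_j\Delta_n.$$

Suppose both flows visit $z$ and choose different actions, with $\pi_{M'}(z)$ earlier in the order, say. That action is not a maximizer for $M''$, so by sharpness its $g_{M''}$-value is at least $\Delta_n$. Node $z$ thus contributes at least $\Delta_n\min\{d'(z),d''(z)\}$ to the left side. The disagreement sum is therefore at most $120\ell^2k_j$. ∎

**Lemma 4.** *Let two $\rho$-close datasets, with empirical kernels $\hat T$ and $\hat T'$, be typical for $M$ and $M'$ respectively. Choose a kernel $\Gamma\le\min\{\hat T,\hat T'\}$ with mass $1-\rho$ in every row. If the flow $(z_0,\pi_M,\Gamma)$ is sharp for $M$, then*
$$Q_{M'}(z_0,\pi_M(z_0))>V_M(z_0)-\Delta_n.$$

*Proof.* Such a $\Gamma$ exists by closeness. It is within $\theta$ of both $T_M$ and $T_{M'}$, so $MM'$ is an edge of $\mathcal G_0$. Define

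$$D=V_M-V_{M'},\qquad E=Q_M-Q_{M'}-\Gamma D,\qquad\beta(x)=\omega+\rho(H-h),$$

where $h$ is the step of $x$. Let $\xi=r_M+\hat TV_M-Q_M$, and define $\xi'$ likewise. Then

$$E=(r_M-r_{M'})+\big[(\hat T-\Gamma)V_M-(\hat T'-\Gamma)V_{M'}\big]-\xi+\xi'.$$

Both terms in the bracket lie in $[0,\rho(H-h)]$. In each row, choose weights of average $1-\rho$ supported on the rewards that the datasets share. Lemma 1(a) gives $r_M-r_{M'}\le\hat f_j^-+\hat f_j'^{+}$, and a symmetric bound for $r_{M'}-r_M$. By (4),

$$|\langle d,E\rangle|\le\langle d,\beta\rangle+4t\sqrt{k_j}\qquad\text{for all }d\in\mathcal F_j(M)\cap\mathcal F_j(M').\tag{7}$$

Let $d_z$ be the flow $(z,\pi_M,\Gamma)$, and let $\bar D(z)=(Q_M-Q_{M'})(z,\pi_M(z))$. Then $D\le\bar D$, so $\bar D-\Gamma\bar D\le E$ on the rows chosen by $\pi_M$. Also $\langle d_z,\beta\rangle\le\Delta^*$ by (2). From (1) and (7),

$$\bar D(z)\le\Delta^*+4t\sqrt{k_j}\qquad\text{whenever }d_z\in\mathcal F_j(M)\cap\mathcal F_j(M').\tag{8}$$

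For $j=0$ this applies to every $z$, and also with the hypotheses exchanged. Hence $\|D\|_\infty\le\min\{H,\sqrt H\Delta_n\}$. With (3),

$$H\theta\|D\|_\infty\le\Delta_n+\rho H^2\le12\Delta_n.$$

Now let $j\ge1$, and let $d\in\mathcal F_{j-1}(M)\cap\mathcal F_{j-1}(M')$ have root $z_0$ and kernel $\Gamma_d$. Then $\|\Gamma-\Gamma_d\|\le4\ell\theta$. Since $g_M-g_{M'}=D-\Gamma D-E$, identity (1) gives

$$\Phi_M(d)-\Phi_{M'}(d)=\langle d,\ E+(\Gamma-\Gamma_d)D\rangle.$$

By (3) and (7), its absolute value is at most $11\Delta_n+4tk_j+48\ell\Delta_n\le60\ell k_j\Delta_n$. So the edge $MM'$ survives into $\mathcal G_J$.

The sharp flow $d_{z_0}$ therefore belongs to $\mathcal F_J(M)\cap\mathcal F_J(M')$. By (8), $\bar D(z_0)\le\Delta^*+4\sqrt2\,t<\Delta_n$. ∎

The *censored MDP* is the true MDP with each censored row changed to give reward $0$ and move to $\dagger$. In the next lemma, $T$, $V$ and $Q$ denote its kernel and optimal values.

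**Lemma 5.** *With probability at least $1-9me^{-10L}$, there is a kernel $\bar T$ such that the censored clean data are typical for the hypothesis $M$ formed by the censored reward laws, $Q$ and $\bar T$.*

*Proof.* We construct a $\bar T$ that is close to $\hat T$ but independent of the main part of the noise.

**The reference kernel.** Give a next node $z'$ the label $\lfloor V(z')\rfloor$. In row $x$, the label law $\nu$ has at most $B=\min\{S,H\}$ atoms. For each label, draw an infinite i.i.d. list from $T(\cdot|x)$ conditioned on that label. Independently draw $N(x)$ labels from $\nu$, and for each one take the next unused entry of its list. This generates the clean transitions with the correct law.

Let $\bar T(\cdot|x)$ put mass $1/N(x)$ on each of the first $\lfloor N(x)\nu(i)\rfloor$ entries of list $i$, for every label $i$. Then $\bar T$ is independent of the drawn labels and the rewards. If $\hat\nu$ is the empirical label law, then

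$$\|(\hat T-\bar T)(\cdot|x)\|_1\le\|\hat\nu-\nu\|_1+B/n.$$

Let $\psi=V(2H-V)\in[0,H^2]$. We apply Hoeffding's inequality, with a union bound over the $2^B$ sets of labels for the first claim below. Since $n\ge n_0$, with probability at least $1-3me^{-10L}$,

$$\|\hat T-\bar T\|\le\kappa,\qquad|(\hat T-T)\psi|\le\kappa H^2,\qquad|(\hat T-T)(V-\lfloor V\rfloor)|\lesssim\sqrt{L/n}.\tag{9}$$

These bounds imply $|(\bar T-T)\psi|\le2\kappa H^2$. Condition only on a value of $\bar T$ with this last property. The families $\mathcal F_j(M)$ are now fixed, and the labels and rewards keep their original laws. By Lemma 3, we may apply Lemma 2 for each root with $K\lesssim L^2k_j$.

**Transition tests.** We have $r_M+\hat TV-Q=(\hat T-T)V$. Because $TV\le V\le H$,

$$\operatorname{Var}_TV=T(H-V)^2-(H-TV)^2\le\psi-T\psi.$$

For $d\in\mathcal F_0(M)$ with kernel $\Gamma_d$, identity (1) gives

$$\langle d,\operatorname{Var}_TV\rangle\le H^2+\langle d,(\Gamma_d-T)\psi\rangle\le H^2+H^3(3\ell\theta+2\kappa)\le9\ell H^2.$$

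Also $\operatorname{Var}_T\lfloor V\rfloor\le2\operatorname{Var}_TV+1$. Apply Lemma 2 to the centered labels divided by $N(x)$, with $v\lesssim LH^2/n$ and $\alpha=H/n$. As $k_j\le n$, this gives

$$|\langle d,(\hat T-T)\lfloor V\rfloor\rangle|\lesssim L^6H\sqrt{k_j/n}\qquad\text{for all }d\in\mathcal F_j(M).$$

On (9), the fractional part of $V$ adds $O(H\sqrt{L/n})$. This proves the first inequality in (4).

**Reward tests.** The choice of $\tau_j$ and the bound $\gamma/p\le1/2$ give

$$H\sigma^p\tau_j^{-\gamma}=k_j\tau_j/n=\sigma H^{1/p}(k_j/n)^{\gamma/p}\le\eta(n)\sqrt{k_j}.$$

Since $\rho\le1/2$, Lemma 1(b) gives $\langle d,\mathbb E\hat f_j^\pm-\omega/2\rangle\le2\eta(n)\sqrt{k_j}$. By Lemma 1(c), we may apply Lemma 2 to the centered summands of $\hat f_j^\pm$ with

$$v\lesssim H/n+k_j\tau_j^2/n^2,\qquad\alpha\lesssim(1+\tau_j)/n.$$

The uniform deviation is $O(L^6\eta(n)\sqrt{k_j})$. For large $c_1$, this proves the second inequality in (4).

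Lemma 2 was applied at most $3(m+J)\le6m$ times, which gives the stated probability. ∎

**Proof of Theorem 3.** There are at most $m^2$ pairs $(n,z_0)$, and $9m^3e^{-10L}\le\delta/2$. So with probability at least $1-\delta$, (5) holds and the conclusion of Lemma 5 holds for every pair. This is an event of the clean data.

On this event, the hypothesis of Lemma 5 is plausible for every pair, whatever the adversary does. Censoring can only lower optimal values, so $\underline Q\le Q^*$.

Let $z_0$ be relevant, and let $n$ be the smallest count of a relevant row. Then $n\ge NP/2\ge n_0$ and $\Delta_n\le\Delta^{\mathcal A}_{\min}$. No relevant row is censored. Hence the hypothesis $M$ of Lemma 5 has $Q_M=Q^*$ on relevant rows and $Q_M\le Q^*$ on the other original rows. At relevant nodes, therefore, $\pi_M$ acts optimally and $g_M$ takes no value in $(0,\Delta_n)$.

Let $M'$ be any plausible hypothesis. The dataset that certifies it is $\rho$-close to the censored clean data. The kernel $\Gamma$ of Lemma 4 is dominated by the clean empirical kernel. So the flow $(z_0,\pi_M,\Gamma)$ visits only relevant nodes and is sharp for $M$. By (8) with $j=J$, as in Lemma 4,

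$$\underline Q(z_0,\pi_M(z_0))\ge V^*(z_0)-\Delta^*-4\sqrt2\,t>V^*(z_0)-\Delta^{\mathcal A}_{\min}.$$

Every suboptimal action $a$ has $\underline Q(z_0,a)\le V^*(z_0)-\Delta^{\mathcal A}_{\min}$. The greedy policy thus acts optimally at every relevant node. ∎

## Appendix D: Proofs of Theorems 1 and 4

**The instances.** The states are $s_0,s_1,\top,\bot$, the actions are $0,1$, and the initial state is $s_0$. The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. In the MDP $\mathcal M_i$, state $s_i$ is *good* and $s_{1-i}$ is *bad*.

Fix $q\in(0,1)$, $q'\in[0,1)$ and $0<\phi\le\min\{1,\omega(q)\}$. At steps $h\ge2$, both actions have the same effect in $s_0$ and $s_1$:

- The reward is $1/2$ with probability $1-q$. Otherwise it is $1/2+\phi/(2q)$ in the good state and $1/2-\phi/(2q)$ in the bad state.
- The state is unchanged with probability $1-q'$. Otherwise the good state moves to $\top$ and the bad state moves to $\bot$.

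At step $1$, action $a$ in $s_0$ or $s_1$ has the reward and next-state laws of $s_a$. The only decision that matters is thus the first one, and action $i$ is the unique optimal choice in $\mathcal M_i$.

The reward means are $(1\pm\phi)/2\in[0,1]$. Their $p$-th central moment is

$$\big((1-q)\phi/2\big)^p\big(q^{-\gamma}+(1-q)^{-\gamma}\big)\le\sigma^p.$$

Let $\mu_h$ give mass $P\le1/8$ to each of the four rows of $s_0,s_1$ and split the rest equally among the other four rows. Both assumptions hold.

**Proof of Theorem 1.** Sufficiency follows from Theorem 2 with $\delta=1/N$.

For necessity, take $q=q'\le\rho$ and $\phi=\min\{1,\omega(q)\}$. The difference between the good and bad values obeys (2) with $(\phi,q)$ in place of $(\omega,\rho)$. So the gap is $H-(1-\phi)\sum_{i<H}(1-q)^i$. This is continuous in $q$ and equals $\Delta^*$ at $q=\rho$.

Couple the two clean datasets so that they have the same sampled rows and the same occurrences of the probability-$q$ outcomes. In each of the $4H$ rows of $s_0,s_1$, the numbers of differing rewards and of differing next states are bounded by independent $\mathrm{Bin}(N(x),q)$ variables.

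Let $\mathcal E$ be the event that all these variables are at most $2\lfloor\epsilon N(x)\rfloor$. On $\mathcal E$, changing half of the differing entries produces one dataset that is $\epsilon$-close to both. In either MDP, the adversary can sample the coupled partner of its dataset and, on $\mathcal E$, output this common dataset. The learner's two failure probabilities then sum to at least $\mathbb P(\mathcal E)$.

If $\Delta<\Delta^*$, choose $q<\rho$ with gap at least $\Delta$. Then $\mathbb P(\mathcal E)\to1$ by the law of large numbers. If $\Delta=\Delta^*$, choose $q=\rho$. Then $\mathbb P(\mathcal E)\to2^{-8H}>0$ by the central limit theorem. In neither case can both failure probabilities vanish. ∎

**Proof of Theorem 4.** We give two pairs of instances whose data laws are within total variation $1/4$. For each pair, any learner fails on one member with probability at least $3/8$.

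*Rewards.* Take $q'=0$, $q=1/(16NPH)$ and $\phi=\min\{1,\sigma q^{\gamma/p}\}$. This is permitted because $\omega(q)\ge\sigma q^{\gamma/p}$ for $q\le1/2$. The coupled datasets differ with probability at most $4NPHq=1/4$. The gap is

$$H\phi\ge\min\big\{H,\ \tfrac14\sigma H^{1/p}(NP)^{-\gamma/p}\big\}.$$

*Transitions.* Give $s_0$ and $s_1$ zero reward, and make them absorbing except as follows. In $\mathcal M_i$, the first action from $s_0$ leads to $\top$ with probability $1/2+u$ if it is action $i$, and with probability $1/2-u$ otherwise. The remaining mass goes to $\bot$. Take $u=1/(16\sqrt{NP})$.

The Kullback–Leibler divergence between the data laws is at most $2NP\cdot16u^2=1/8$. Pinsker's inequality then bounds their total variation by $1/4$. The gap is $2u(H-1)\ge H/(16\sqrt{NP})$.

The larger of the two gaps is at least $\min\{H,\eta(NP)/32\}$. ∎
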